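# On the Representation of Probabilistic Constraints by p-Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the theorem of Dentcheva, Prékopa and Ruszczyński which describes the level sets of an $r$-concave distribution function on $\mathbb Z^s$ by convex combinations of $p$-efficient points. With the two-point definition of $r$-concavity given in their preprint, the theorem is false in general. We show that it holds for all such distributions exactly when $s=1$, or $r=\infty$, or $s=2$ and $r\ge1$, and we give short proofs in these cases. With the multipoint inequality that their argument actually uses, it holds for all $s$ and $r$, and one estimate replaces their five cases. It also holds for independent components if $r\ge0$. Finally, we add a missing complementarity condition to their dual optimality criterion and derive the corrected criterion from one identity and linear programming duality.

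## 1 Introduction

Let $\xi$ be a random vector in $\mathbb Z^s$ with distribution function $F$, and let $p\in(0,1)$. The problem

$$
\begin{array}{rl}
\min & c^Tx\\
\text{subject to} & \mathbb P(Tx\ge\xi)\ge p,\\
& Ax\ge b,\quad x\ge0,
\end{array}\tag{1.1}
$$

depends on $\xi$ only through the level set $\mathcal Z_p=\{y\in\mathbb R^s:F(y)\ge p\}$.

Constraints of this type go back to Charnes, Cooper and Symonds [1]. Prékopa [9] proposed to treat discrete distributions through the minimal points $v^j$, $j\in J$, of $\mathcal Z_p$. The main structural result of Dentcheva, Prékopa and Ruszczyński [2, Theorem 3.3] asserts that $r$-concavity of $F$, for any $r\in[-\infty,\infty]$, implies

$$
\mathcal Z_p=\Big\{y\in\mathbb R^s:\ y\ge z\ge\sum_{j\in J}\lambda_jv^j,\ \ z\in\mathbb Z^s,\ \ \lambda\ge0,\ \ \sum_{j\in J}\lambda_j=1\Big\}.\tag{1.2}
$$

This turns (1.1) into a mixed-integer linear program.

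That assertion cannot be proved at its printed strength, because it is false. The hypothesis in [2] is an inequality for two points and a third point, all in a certain subset $\mathcal A$ of the lattice. The proof applies it to arbitrarily many points, and to a point $z$ which need not lie in $\mathcal A$. We show in Section 4 that each of these two steps can fail.

We therefore treat both readings of the hypothesis. If the inequality used in the proof is taken as the definition, (1.2) follows for every $s$ and $r$ from a single estimate (Theorem 3.3). If the printed definition is kept, we prove (1.2) for every pair $(s,r)$ for which it is true in general (Theorem 3.5), and give counterexamples for all other pairs (Theorem 4.1). In Section 5 we correct the other principal result, [2, Theorem 4.5], and prove it without subdifferential calculus. No result of [2] is used.

The theory is developed further in [3] and presented in [10, Chapter 4]. We have not compared these texts with [2], and our corrections refer to [2] only. The only earlier proof of (1.2) known to us is the case-by-case argument, and we know of no earlier counterexample. It is well known, however, that natural notions of convexity on a lattice are not equivalent; see [6, 7, 8].

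Vectors are compared coordinate-wise, and $\lfloor y\rfloor$ and $x\wedge y$ denote the coordinate-wise integer part and minimum. The matrices $A$ and $T$ have dimensions $m\times n$ and $s\times n$. We write $\mathcal Z$ for the set of values that $\xi$ takes with positive probability, and put

$$\mathcal A=\mathcal Z+\mathbb Z^s_+=\{z\in\mathbb Z^s:F(z)>0\}.$$

## 2 p-Efficient Points

**Definition 2.1** ([9]). *The minimal elements of $\mathcal Z_p$ are called the $p$-efficient points of $F$. We denote them by $v^j$, $j\in J$.*

The following facts are known [2, Section 2]. Finiteness is Dickson's lemma [4]; we include its standard proof, although it is needed only to make the sums and linear programs below finite.

**Lemma 2.2.** *The $p$-efficient points form a nonempty finite subset of $\mathcal A$, and every $y\in\mathcal Z_p$ dominates one of them.*

*Proof.* The set $\mathcal Z_p$ is nonempty because $p<1$. It is bounded below by some $l\in\mathbb Z^s$, because $p>0$ and each marginal distribution function tends to $0$ at $-\infty$. Since $F(\lfloor y\rfloor)=F(y)$, its minimal elements are exactly the minimal elements of $\mathcal Z_p\cap\mathbb Z^s\subset\mathcal A$. For $y\in\mathcal Z_p$, the integer points of $\mathcal Z_p$ below $y$ form a nonempty finite set, and any minimal one is $p$-efficient.

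Finally, every set $V\subset l+\mathbb Z^s_+$ of pairwise incomparable points is finite. This is clear for $s=1$. For $s>1$, fix $a\in V$. Each other point of $V$ lies in one of the finitely many slices $\{v\in V:v_i=t\}$ with $l_i\le t<a_i$, and these are finite by induction on $s$. □

**Remark 2.3.** The inclusion "$\subset$" in (1.2) always holds: take $z=v^j\le y$. By the monotonicity of $F$, equality (1.2) is therefore equivalent to the implication

$$
z\in\mathbb Z^s,\quad z\ge\sum_{j\in J}\lambda_jv^j,\quad\lambda\ge0,\quad\sum_{j\in J}\lambda_j=1\quad\Longrightarrow\quad F(z)\ge p.\tag{2.1}
$$

## 3 r-Concave Discrete Distribution Functions

For positive numbers $a_1,\dots,a_k$ and nonnegative weights $\lambda_i$ summing to one, let

$$m_r(a_1,\dots,a_k;\lambda)=\Big(\sum_i\lambda_ia_i^r\Big)^{1/r}.$$

For $r=-\infty,0,\infty$ this is interpreted as $\min_ia_i$, $\prod_ia_i^{\lambda_i}$ and $\max_ia_i$, respectively. We use the classical fact that $m_r$ is nondecreasing in $r$ [5].

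**Definition 3.1** ([2, Definition 3.2]). *$F$ is $r$-concave on $\mathcal A$ if*

$$F(z)\ge m_r\big(F(x),F(y);(\lambda,1-\lambda)\big)$$

*whenever $x,y,z\in\mathcal A$, $\lambda\in[0,1]$ and $z\ge\lambda x+(1-\lambda)y$.*

This is the hypothesis of [2, Theorem 3.3]. The proof given there uses the following stronger property.

**Definition 3.2.** *$F$ is multipoint $r$-concave if*

$$F(z)\ge m_r\big(F(x^1),\dots,F(x^k);\lambda\big)$$

*whenever $x^1,\dots,x^k\in\mathcal A$, the weights $\lambda_i$ are positive and sum to one, $z\in\mathbb Z^s$, and $z\ge\sum_i\lambda_ix^i$.*

Each property for $r$ implies the same property for all smaller exponents. The usual passage to $r=-\infty$ thus removes all case distinctions.

**Theorem 3.3.** *If $F$ is multipoint $r$-concave for some $r\in[-\infty,\infty]$, then (1.2) holds for every $p\in(0,1)$.*

*Proof.* Let $z$ and $\lambda$ be as in (2.1), and discard the zero weights. A mean is at least its smallest argument, so

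$$F(z)\ge m_r\big((F(v^j))_j;\lambda\big)\ge\min_jF(v^j)\ge p.\qquad\square$$

**Remark 3.4.** Conversely, if (1.2) holds for every $p\in(0,1)$, then $F$ is multipoint $(-\infty)$-concave. Indeed, for $0<p<\min_iF(x^i)$ each $x^i$ dominates a $p$-efficient point, so (2.1) gives $F(z)\ge p$. The hypothesis of Theorem 3.3 therefore cannot be weakened, and it is essentially a restatement of the conclusion. The substantial question is when two points suffice.

In the plane this is settled by inclusion–exclusion, that is, by the supermodularity of $F$. Combining supermodularity with concavity along coordinate lines is a familiar device in discrete convex analysis [8].

**Theorem 3.5.** *Let $F$ be $r$-concave on $\mathcal A$, and suppose that $s=1$, or $r=\infty$, or $s=2$ and $r\ge1$. Then (1.2) holds for every $p\in(0,1)$.*

*Proof.* If $r=\infty$, Definition 3.1 with $z=x$ and $\lambda=1$ shows that $F$ is constant on $\mathcal A$, hence equal to $1$ there. Any two points of $\mathcal Z$ then dominate each other, so $\xi$ is constant. In this case, and also when $s=1$, there is only one $p$-efficient point and (2.1) is trivial.

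Let $s=2$ and $r\ge1$, so that $F$ is $1$-concave on $\mathcal A$. Let $z$ be as in (2.1). The linear program

$$\min\Big\{\sum_j\lambda_jv^j_2:\ \sum_j\lambda_jv^j_1\le z_1,\ \ \sum_j\lambda_j=1,\ \ \lambda\ge0\Big\}$$

has value at most $z_2$, and a basic optimal solution has at most two positive weights. Hence $z\ge\lambda x+(1-\lambda)y$ for some $p$-efficient $x,y$ and some $\lambda\in[0,1]$.

If $z\ge x$ or $z\ge y$, we are done. Otherwise, after possibly exchanging $x$ and $y$, we have $x_1\le z_1<y_1$ and $y_2\le z_2<x_2$. The points

$$x'=(z_1,x_2),\qquad y'=(y_1,z_2),\qquad q=(y_1,x_2)$$

dominate $x$ or $y$, so they belong to $\mathcal A$. They satisfy

$$x'\ge\lambda x+(1-\lambda)q,\qquad y'\ge\lambda q+(1-\lambda)y.$$

The events $\{\xi\le x'\}$ and $\{\xi\le y'\}$ are contained in $\{\xi\le q\}$, and their intersection is $\{\xi\le z\}$. Using this, and then $1$-concavity twice, we obtain

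$$F(z)\ge F(x')+F(y')-F(q)\ge\lambda F(x)+(1-\lambda)F(y)\ge p.\qquad\square$$

The printed hypothesis is also sufficient, in every dimension, for the distributions considered in [2, Proposition 3.4].

**Proposition 3.6.** *If the components of $\xi$ are independent and $F$ is $r$-concave on $\mathcal A$ for some $r\ge0$, then (1.2) holds for every $p\in(0,1)$.*

*Proof.* Let $F_i$ be the marginal distribution functions. Then $\mathcal A$ is the product of the integer intervals $\mathcal A_i=\{t\in\mathbb Z:F_i(t)>0\}$. Applying $0$-concavity along coordinate lines, we see that the piecewise linear interpolant $g_i$ of $\ln F_i$ on $\mathcal A_i$ is concave. It is also nondecreasing. For $z$ as in (2.1) we have $z_i\ge\min_jv^j_i$, so $z_i\in\mathcal A_i$. Jensen's inequality gives

$$\ln F(z)=\sum_ig_i(z_i)\ge\sum_j\lambda_j\sum_ig_i(v^j_i)=\sum_j\lambda_j\ln F(v^j)\ge\ln p.\qquad\square$$

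## 4 Counterexamples

We now show that the list in Theorem 3.5 is complete. The first construction places $z$ outside $\mathcal A$. In the second, $\mathcal A$ is a translated lattice orthant containing $z$, and only the passage from two points to three fails.

**Theorem 4.1.** *Suppose that $s=2$ and $r<1$, or that $s\ge3$ and $r<\infty$. Then there exist a random vector in $\mathbb Z^s$ with finitely many values and a number $p\in(0,1)$ such that $F$ is $r$-concave on $\mathcal A$ but (1.2) fails.*

*Proof. Case 1: $s=2$.* By monotonicity in $r$ we may assume $0\le r<1$. Put $\alpha=1/4$ if $r=0$, and $\alpha=(2^{1-r}-1)^{1/r}$ otherwise. Then $0<\alpha<1/2$. Give probability $\alpha$ to each of $(2,0)$ and $(0,2)$, and probability $1/2-\alpha$ to each of $(2,1)$ and $(1,2)$.

The function

$$k(z)=\max\{2-z_1,0\}+\max\{2-z_2,0\}$$

is convex and nonincreasing on $\mathbb R^2$. On $\mathcal A$ it takes the values $0,1,2$, and the corresponding values of $F$ are $1,1/2,\alpha$. Thus, on $\mathcal A$,

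$$\ln F=-k\ln2\quad\text{if }r=0,\qquad F^r=1-(1-2^{-r})k\quad\text{if }r>0.$$

So $F$ is $r$-concave on $\mathcal A$. For $p=\alpha$ the points $(2,0)$ and $(0,2)$ are $p$-efficient, but $F$ vanishes at their midpoint $(1,1)$.

*Case 2: $s\ge3$.* We may assume $r\ge1$. We may also assume $s=3$, because further components can be set equal to zero. Let

$$B=\{z\in\mathbb Z^3:l\le z\le h\},\qquad l=(-1,-2,-2),\qquad h=(1,1,3),$$

and define

$$\sigma(z)=z_1+z_2+z_3,\qquad\varphi(z)=23z_1(z_1-z_2)+z_2^2+z_3^2+3z_3.$$

For small $\varepsilon>0$ put

$$F(z)=1+\varepsilon^2\big(\sigma(z)-\sigma(h)\big)-\varepsilon^3\big(\varphi(z)-\varphi(h)\big),\qquad z\in B.$$

*This defines a distribution on $B$.* The mass at $z\in B$ is the mixed backward difference of $F$ in the coordinates $I=\{i:z_i>l_i\}$. It equals

- $1+O(\varepsilon^2)$ if $I=\emptyset$;
- $\varepsilon^2+O(\varepsilon^3)$ if $|I|=1$;
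- $23\varepsilon^3$ if $I=\{1,2\}$;
- $0$ otherwise.

For small $\varepsilon$ these masses are nonnegative, and their sum is $F(h)=1$. Moreover, $\mathcal A=l+\mathbb Z^3_+$, and $F(z)=F(z\wedge h)$ on $\mathcal A$.

*The function $F$ is $r$-concave on $\mathcal A$.* The relation $z\ge\lambda x+(1-\lambda)y$ is preserved when $x,y,z$ are replaced by $x\wedge h$, $y\wedge h$, $z\wedge h$. So we may take $x,y,z\in B$. We must show that

$$D=F(z)^r-\lambda F(x)^r-(1-\lambda)F(y)^r\ge0.$$

For fixed $x,y,z$, the admissible values of $\lambda$, if any, form a closed interval independent of $\varepsilon$. Since $D$ is affine in $\lambda$, only the endpoints matter. This leaves finitely many quadruples $(x,y,z,\lambda)$, and it suffices to treat each for small $\varepsilon$. With $w=\lambda x+(1-\lambda)y\le z$ we have

$$D=r\varepsilon^2\sigma(z-w)+r\varepsilon^3\big(\lambda\varphi(x)+(1-\lambda)\varphi(y)-\varphi(z)\big)+O(\varepsilon^4).$$

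If $z\ne w$, the coefficient of $\varepsilon^2$ is positive. If $z=w\in\{x,y\}$, then $D=0$ identically.

In the remaining case $z=w$ lies strictly between $x$ and $y$. Then $y-x=kd$ with an integer $k\ge2$ and a nonzero $d\in\mathbb Z^3$. The first two sides of $B$ have lengths $2$ and $3$, so $d_1,d_2\in\{-1,0,1\}$. Consequently

$$23d_1(d_1-d_2)+d_2^2+d_3^2>0,$$

and $\varphi$ is strictly convex on the line through $x$ and $y$. The coefficient of $\varepsilon^2$ vanishes and that of $\varepsilon^3$ is positive, as required.

*Implication (2.1) fails.* At each of the points

$$(-1,-2,3),\qquad(0,1,-1),\qquad(1,1,-2)$$

of $B$ we have $\sigma=0$ and $\varphi=-1$. At all three, $F$ therefore equals

$$p:=F(0)+\varepsilon^3=1-5\varepsilon^2+O(\varepsilon^3)\in(0,1).$$

Each of them dominates a $p$-efficient point, and their average is $0$. But $F(0)<p$. □

## 5 Lagrangian Relaxation

No concavity is assumed in this section. For $u\in\mathbb R^s_+$, Lemma 2.2 gives

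$$d(u):=\inf_{z\in\mathcal Z_p}u^Tz=\min_{j\in J}u^Tv^j.$$

Following [2], we put

$$
\begin{aligned}
\hat J(u)&=\{j\in J:u^Tv^j=d(u)\},\\
C(u)&=\{y\in\mathbb R^s_+:u^Ty=0\},\\
\Lambda&=\{(u,w)\in\mathbb R^s_+\times\mathbb R^m_+:T^Tu+A^Tw\le c\},
\end{aligned}
$$

and consider the Lagrangian dual of (1.1):

$$\max\{d(u)+b^Tw:(u,w)\in\Lambda\}.\tag{5.1}$$

**Theorem 5.1.** *A pair $(u,w)\in\Lambda$ solves (5.1) if and only if some $x\in\mathbb R^n_+$ satisfies*

$$Ax\ge b,\qquad w^T(Ax-b)=0,\qquad Tx\in\operatorname{co}\{v^j:j\in\hat J(u)\}+C(u),\tag{5.2}$$

*and*

$$x^T(c-T^Tu-A^Tw)=0.\tag{5.3}$$

*Proof.* Problem (5.1) amounts to maximizing $\mu+b^Tw$ subject to $(u,w)\in\Lambda$ and $\mu\le u^Tv^j$ for $j\in J$. This is the linear programming dual of

$$\min\Big\{c^Tx:\ Ax\ge b,\ \ Tx\ge\sum_j\lambda_jv^j,\ \ \sum_j\lambda_j=1,\ \ x\ge0,\ \ \lambda\ge0\Big\}.\tag{5.4}$$

By the duality theorem, $(u,w)$ is optimal if and only if $c^Tx=d(u)+b^Tw$ for some feasible point $(x,\lambda)$ of (5.4). For every such feasible point,

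$$
\begin{aligned}
c^Tx-d(u)-b^Tw={}&x^T(c-T^Tu-A^Tw)+w^T(Ax-b)\\
&+u^T\Big(Tx-\sum_j\lambda_jv^j\Big)+\sum_j\lambda_j\big(u^Tv^j-d(u)\big),
\end{aligned}
$$

and all four terms on the right are nonnegative. The last two vanish exactly when $Tx-\sum_j\lambda_jv^j\in C(u)$ and $\lambda$ is supported on $\hat J(u)$. Hence a feasible point with zero gap exists exactly when (5.2) and (5.3) can be satisfied. □

The argument is ordinary complementary slackness. Problem (5.4) and its multipliers already appear in [2], as a consequence of the optimality conditions. Starting from (5.4) makes support functions, subdifferentials and normal cones unnecessary.

**Remark 5.2.** Theorem 4.5 of [2] omits (5.3). Its necessity part is contained in Theorem 5.1, but (5.2) alone is not sufficient. Take $m=n=s=1$, $A=T=c=1$, $b=0$ and $\xi\equiv1$. Then (5.1) maximizes $u$ subject to $u+w\le1$ and $u,w\ge0$. The pair $(u,w)=(0,0)$ satisfies (5.2) with $x=1$, and it is not optimal.
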